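\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\vspace{12pt}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\sc #1}}

\begin{document}

\title{\textbf{Strategy-proof cardinal voting in large economies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents report expected utility preferences over three or more alternatives, and a voting rule selects a lottery. Types are drawn independently from a fixed prior under which normalized utilities have a density bounded away from zero. We show that, with sufficiently many agents, every symmetric strategy-proof rule is close in mean square to a convex combination of {\sl qualified majority} votes between pairs of lotteries. This is a large economy version of Gibbard's theorem for cardinal rules, and it assumes neither unanimity nor continuity. We use it to characterize the limits of strategy-proof reduced forms. For priors with finite variance, a single qualified majority vote is asymptotically utilitarian optimal among all strategy-proof rules.
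\end{abstract}

\section{Introduction}

A designer who works with interim allocations needs to know which of them come from an admissible mechanism. \citet{B91} answers this for auctions, and \citet{LM22} answer it for symmetric voting over two alternatives. In the latter model, the reduced forms of strategy-proof rules are the convex combinations of those of qualified majority rules and constant rules. With two alternatives, a preference over lotteries is determined by the top alternative. With three or more, an expected utility maximizer has a continuum of possible preferences, and a rule can respond to all of them. We ask: {\sl which symmetric strategy-proof rules are available to a large group of such agents, and what are their reduced forms?}

For rules that use only rankings, \citet{G77} shows that strategy-proofness leaves mixtures of {\sl unilateral} rules, which listen to one agent, and {\sl duples}, which choose between two fixed alternatives. The classical results on cardinal rules need a further restriction: finitely many messages \citep{G78}, unanimity \citep{H80}, or smoothness \citep{BBS98}. Unanimity and smoothness both exclude a majority vote between two of the alternatives. \citet{FM14} record the unrestricted cardinal case as an open problem.

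We answer the question for symmetric rules in large economies. Types are independent and identically distributed, and the prior is {\sl rich}: the direction of the utility vector has a density bounded away from zero. A qualified majority rule fixes two lotteries and a quota, and selects the first lottery if the number of agents who prefer it reaches the quota. Theorem \ref{th:main} says that, for a fixed set of alternatives and a fixed rich prior, every symmetric strategy-proof rule with enough agents is close in mean square to a convex combination of qualified majority rules. The weights are probabilities, and unilateral rules are not needed. The comparison is between ex-post outcomes, and the required number of agents does not depend on the rule.

The reduced forms follow. In an economy with $n$ agents, the interim allocation of a symmetric rule differs from the ex-ante lottery by a term of order at most $1/\sqrt n$. We magnify this term, and Theorem \ref{th:red} describes all its possible limits, both as mixtures and by linear inequalities. We then solve the utilitarian problem for rich priors with finite variance. Among all strategy-proof rules, symmetric or not, a single qualified majority vote maximizes total expected utility up to $o(\sqrt n)$, where $\sqrt n$ is the order of the gain from voting when several alternatives tie for the highest mean. If utilities are distributed symmetrically about their mean, a majority vote between two alternatives suffices. For skewed priors, a vote between lotteries can beat every ordinal strategy-proof rule by a factor that grows with the number of alternatives.

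The size of the economy enters as follows. Tilting the prior by an amount of order $1/\sqrt n$ moves the standardized margin of each pairwise vote. In the limit these margins can be moved by arbitrary amounts, separately for different pairs. The incentive constraints force the limit rule to be additive across pairs, although at first the weights need not be positive, or even measures. We then choose the margins to expose any negative weight, which contradicts strategy-proofness. Finally, we choose them so that every vote goes against a given alternative, which shows that the weights add up to at most one.

The result is asymptotic, and the proof gives no rate of convergence. Section \ref{sec:main} shows that the approximation cannot be made exact or prior-free, and that none of symmetry, independence and richness can be dropped.

Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the main theorem. Section \ref{sec:red} treats reduced forms and the utilitarian problem. Section \ref{sec:lit} discusses earlier work and the origins of the techniques. Appendix \ref{sec:app} contains the proofs omitted from the text.

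\section{The model}
\label{sec:model}

There are $n$ agents and $m\ge3$ alternatives. Let $\Delta\subset\R^m$ be the set of lotteries. We write $y^\alpha$ for the coordinate of a vector $y$ at alternative $\alpha$, and $|y|$ for its Euclidean norm. An agent with utility vector $u$ values a lottery $y$ at $\ip uy$. Adding a constant to $u$ changes nothing, so we take utilities in
\[
V=\Big\{u\in\R^m:\sum_\alpha u^\alpha=0\Big\},\qquad d=\dim V=m-1 .
\]
Let $S$ be the unit sphere of $V$ and $\sigma$ the uniform probability on $S$. The {\sl direction} of $u\ne0$ is $\hat u=u/|u|$.

\step{Rich prior.} Types $u_1,\dots,u_n$ are drawn independently from a distribution $F$ on a Borel type space $U\subseteq V\setminus\{0\}$.

\begin{defn}
The prior $F$ is {\bf rich} if $\hat u$ has a density $f$ with respect to $\sigma$ and $\inf f>0$.
\end{defn}
Any prior with a density on $V$ that is bounded away from zero near the origin is rich. Independent uniform utilities and nondegenerate normal utilities, projected on $V$, are examples. We hold $m$, $U$ and $F$ fixed as $n$ varies.

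\step{Voting rule.} A voting rule is a Borel map $q:U^n\to\Delta$. It is {\sl symmetric} if it is invariant under permutations of the agents. It is {\sl strategy-proof} if
\[
\ip{u_i}{q(u_i,u_{-i})}\ge\ip{u_i}{q(u_i',u_{-i})}\qquad\forall~i,\ \forall~u_i,u_i'\in U,\ \forall~u_{-i}\in U^{n-1}.
\]
For a function $h$ of one or several types, let $\|h\|=(\E|h|^2)^{1/2}$.

\step{Reduced form.} The interim allocation of a symmetric rule is $Q(u)=\E\,q(u,u_2,\dots,u_n)$. We record it as the pair
\[
p=\E\,q,\qquad x(u)=\sqrt n\,\big(Q(u)-p\big),
\]
and call $(p,x)\in\Delta\times L^2(F;V)$ the {\sl reduced form} of $q$. The function $p+\sum_i(Q(u_i)-p)$ is the orthogonal projection of $q$ on the sums of functions of one type. Hence $\|x\|\le\|q\|\le1$, and any two symmetric rules satisfy
\begin{equation}\label{eq:bessel}
|p-p'|^2+\|x-x'\|^2\le\|q-q'\|^2 .
\end{equation}

\section{Strategy-proof rules in large economies}
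\label{sec:main}

\begin{defn}
A voting rule is a {\bf qualified majority} if there are lotteries $y,y'$ and a quota $K\in\{0,\dots,n+1\}$ such that the rule selects $y$ when at least $K$ agents strictly prefer $y$ to $y'$, and selects $y'$ otherwise.
\end{defn}
These rules and their mixtures are symmetric and strategy-proof. We only need pairs of lotteries with disjoint supports, and such pairs are indexed by the sphere. For $a\in S$, let $a_+$ be its coordinatewise positive part, and put
\[
\ell(a)=\sum_\alpha a_+^\alpha=\ell(-a),\qquad y(a)=\frac{a_+}{\ell(a)}\in\Delta .
\]
Then $y(a)-y(-a)=a/\ell(a)$, so type $u$ strictly prefers $y(a)$ to $y(-a)$ exactly when $\ip ua>0$. Let
\[
w(a)=F\{u:\ip ua>0\},\qquad s(a)=\sqrt{w(a)(1-w(a))}.
\]
For a rich prior, $s$ is continuous and positive. The {\sl margin} of $y(a)$ is
\[
Z_n(a)=\frac{\#\{i:\ip{u_i}a>0\}-nw(a)}{\sqrt n}.
\]
For $(a,\tau)$ in the compact space $\Omega=S\times[-\infty,\infty]$ and $t\in\R$, let $v(a,\tau;t)$ be $y(a)$ if $t>\tau$ and $y(-a)$ otherwise. For a probability measure $\rho$ on $\Omega$, define
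\[
q_n^{a,\tau}=v\big(a,\tau;Z_n(a)\big),\qquad q_n^\rho=\int_\Omega q_n^{a,\tau}\,d\rho(a,\tau).
\]
Thus $q_n^{a,\tau}$ is a qualified majority with quota about $nw(a)+\tau\sqrt n$. Infinite values of $\tau$ give constant rules.

\begin{theorem}\label{th:main}
Fix $m\ge3$ and a rich prior $F$.
\begin{enumerate}
\item For every $\epsilon>0$ there is $n_0$ with the following property. If $n\ge n_0$ and $q$ is a symmetric strategy-proof rule for $n$ agents, then some convex combination $\hat q$ of at most $\lceil4/\epsilon^2\rceil$ qualified majority rules satisfies $\|q-\hat q\|\le\epsilon$.
\item Let $q_n$ be a symmetric strategy-proof rule for $n$ agents, for each $n$ in an infinite set. There is a probability measure $\rho$ on $\Omega$ such that $\|q_n-q_n^\rho\|\to0$ along a subsequence.
\end{enumerate}
\end{theorem}

By (\ref{eq:bessel}), the reduced forms of $q$ and $\hat q$ are also within $\epsilon$ of each other. The theorem also limits how much probability a rule can give to a popular alternative.

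\begin{cor}\label{cor:cap}
Let $F$ be rich and $\epsilon>0$. For all large $n$ and every symmetric strategy-proof rule $q$, there is $c\in\R^m_+$ with $\sum_\alpha c^\alpha=2$ such that
\[
\Pr\big(q^\alpha\le c^\alpha+\epsilon\ \text{ for all }\alpha\big)\ge1-\epsilon .
\]
If $U$, $F$ and $q$ treat the alternatives symmetrically, one can take $c^\alpha=2/m$ for all $\alpha$.
\end{cor}
\begin{proof}
Choose $\hat q$ as in Theorem \ref{th:main} with $\|q-\hat q\|\le\epsilon^{3/2}$. Let $c$ be the weighted average of $y+y'$ over its components. Then $\hat q\le c$, so $\|(q-c)_+\|\le\epsilon^{3/2}$, and Chebyshev's inequality gives the claim. The vectors $c$ with this norm bound form a convex set. In the last case this set is invariant under permutations, so we may average.
\end{proof}

Three remarks explain the form of Theorem \ref{th:main}.
\begin{itemize}
\item {\bf The approximation.} Random dictatorship is symmetric and strategy-proof, and it selects each alternative with certainty at some profile. A mixture of qualified majorities is bounded by a vector whose coordinates add up to $2<m$. So the approximation cannot be exact, or uniform over profiles. In a large economy random dictatorship is close to a constant lottery, and this lottery varies with $F$. So $\hat q$ must depend on $F$.

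\item {\bf Symmetry and richness.} A dictatorship violates the conclusion of Corollary \ref{cor:cap}. So does the following symmetric rule on a domain that admits no rich prior. There are two binary issues, utilities are additive across them, the gains from the two issues are independent standard normals, and each issue is decided by majority. The rule is strategy-proof and deterministic, and each of the four outcomes has probability tending to $1/4$.

\item {\bf Independence.} Suppose a state $\alpha\in\{1,\dots,m\}$ is drawn uniformly, and types are then drawn independently from a rich prior under which $\alpha$ is the top alternative with probability $0.9$. Under this exchangeable prior, random dictatorship violates the conclusion of Corollary \ref{cor:cap}. Theorem \ref{th:main} still applies conditional on each state.
\end{itemize}

\section{Strategy-proof reduced form implementation}
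\label{sec:red}

For two alternatives and a fixed independent prior, \citet[Proposition 3]{LM22} show that the interim allocation becomes independent of the type as $n$ grows. The function $x$ retains the dependence that vanishes in this limit.

\begin{defn}
A pair $(p,x)\in\Delta\times L^2(F;V)$ is {\bf strategy-proof implementable in the limit} if it is the norm limit of the reduced forms of symmetric strategy-proof rules whose numbers of agents tend to infinity.
\end{defn}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, with $\phi(\pm\infty)=0$. Under $q_n^{a,\tau}$, an agent matters only when she is pivotal. By the de Moivre--Laplace theorem, $\sqrt n$ times the probability of this event tends to $\phi(\tau/s(a))/s(a)$. So the reduced form of $q_n^{a,\tau}$ converges to
\begin{align*}
p^{a,\tau}&=\Phi\Big(\frac{-\tau}{s(a)}\Big)y(a)+\Phi\Big(\frac{\tau}{s(a)}\Big)y(-a),\\
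x^{a,\tau}(u)&=\phi\Big(\frac{\tau}{s(a)}\Big)\,\frac{\mathbf 1\{\ip ua>0\}-w(a)}{s(a)}\,\big(y(a)-y(-a)\big).
\end{align*}

\begin{theorem}\label{th:red}
Let $F$ be rich and $(p,x)\in\Delta\times L^2(F;V)$. The following are equivalent.
\begin{enumerate}
\item $(p,x)$ is strategy-proof implementable in the limit.
\item $(p,x)=\int_\Omega(p^{a,\tau},x^{a,\tau})\,d\rho$ for some probability measure $\rho$ on $\Omega$.
\item For all $\lambda\in\R^m$ and $\xi\in L^2(F;V)$,
\[
\ip\lambda p+\E\ip{\xi}{x}\le\max_{(a,\tau)\in\Omega}\Big[\ip{\lambda}{p^{a,\tau}}+\E\ip{\xi}{x^{a,\tau}}\Big].
\]
\end{enumerate}
Moreover, every sequence of symmetric strategy-proof rules with $n\to\infty$ has a subsequence whose reduced forms converge.
\end{theorem}

This is a large economy counterpart of Theorem 3 of \citet{LM22} for $m\ge3$ alternatives and cardinal types. It reduces a linear design problem to the choice of a point of $\Omega$. If the objective is a continuous function of $k$ continuous linear statistics of $(p,x)$, as in a Rawlsian problem with $k$ groups, Carath\'eodory's theorem shows that $k+1$ votes suffice in the limit.

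\subsection{Application: utilitarian rule}

The {\sl welfare} of a rule $q$ is $\E\sum_i\ip{u_i}q$. Let $W_n$ be the supremum of welfare over all strategy-proof rules for $n$ agents, including asymmetric ones. Let $M=\max_\alpha\E u^\alpha$, and let $A^*$ be the set of alternatives attaining this maximum. Let $S^*$ be the set of $a\in S$ that vanish outside $A^*$.

\begin{prop}\label{pr:welfare}
Let $F$ be rich and $\E|u|^2<\infty$. If $|A^*|=1$, then $W_n=nM+o(\sqrt n)$. Otherwise,
\begin{equation}\label{eq:welfare}
\lim_{n\to\infty}\frac{W_n-nM}{\sqrt n}=\phi(0)\max_{a\in S^*}\frac{\E\,\ip{u}{y(a)-y(-a)}_+}{s(a)},
\end{equation}
and for any maximizer $a$, the rule $q_n^{a,0}$ has welfare $W_n-o(\sqrt n)$. If in addition $u-\E u$ and $\E u-u$ have the same distribution, the limit is $\phi(0)\max_{\alpha,\beta\in A^*}\E|u^\alpha-u^\beta|$, and a simple majority vote between two alternatives attains it.
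\end{prop}

The first example shows that Bayesian and dominant strategy implementation, which are equivalent for two alternatives under independence, remain far apart in large economies even when cardinal rules are allowed.

\begin{example}\normalfont
Let utilities be independent standard normals. The limit (\ref{eq:welfare}) is $\sqrt2/\pi\approx0.45$ for every $m$. The first-best limit is the expected maximum of $m$ standard normals, which is unbounded in $m$.

For $m=3$, the first-best limit is $c=3/(2\sqrt\pi)$. The Borda rule with uniform tie-breaking is Bayesian incentive compatible under this prior \citep[see][]{MS04,K17}. Given her ranking, an agent's expected utility vector is a permutation of $(c,0,-c)$, whose covariance is $c^2$ times the identity of $V$. The Borda rule selects a largest coordinate of the sum of these vectors. By the central limit theorem, its welfare divided by $\sqrt n$ tends to $c^2=9/(4\pi)\approx0.72$.
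\end{example}

The second example shows that Theorem \ref{th:main} needs votes between lotteries, and not only between alternatives.

\begin{example}\normalfont
Each agent has a uniformly drawn favorite alternative. It is worth $1$ and the others are worth $0$, and independent normal noise with variance $\delta^2$ is added to each coordinate. Let $U$ consist of all types without ties. Consider the vote between one alternative and the uniform lottery on the others. As $\delta\to0$, both $w(a)$ and the numerator in (\ref{eq:welfare}) tend to $1/m$, so the value of this vote tends to $\phi(0)/\sqrt{m-1}$. A vote between two alternatives has $w(a)=1/2$, and its value tends to $2\phi(0)/m$.

By \citet{G77}, every ordinal strategy-proof rule is a convex combination of strategy-proof unilateral rules and strategy-proof duples. A unilateral rule has welfare at most $\E|u|$. The proof of Proposition \ref{pr:welfare}, with $A^*$ replaced by a pair, bounds the limit value of a duple by that of the vote on its pair. So, for small $\delta$ and large $n$, cardinal rules beat all ordinal ones by a factor of nearly $m/(2\sqrt{m-1})>1$ or more.
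\end{example}

\section{Relation to the literature}
\label{sec:lit}

The closest work on cardinal rules is \citet{BBS98}. They introduce duples between lotteries, observe that integrals of suitable unilateral rules and duples are strategy-proof, and show that twice continuously differentiable strategy-proof rules are mixtures of unilateral rules. The rules $q_n^\rho$ belong to their class. Theorem \ref{th:main} is an approximate converse to their construction, for symmetric rules in large economies. \citet{H80} and \citet{DPS07} obtain random dictatorship from unanimity, and \citet{EMMS20} derive ordinality from a continuity condition. \citet{F84} and \citet{FT10} construct non-ordinal rules. \citet{FM14} and \citet{L19} study worst-case welfare, whereas Proposition \ref{pr:welfare} concerns expected welfare. For ordinal rules, \citet{B79} gives the anonymous and neutral form of Gibbard's theorem.

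On reduced forms, \citet{GK23} describe implementable sets through support functions, and \citet{GNR18} give a complexity barrier to exact descriptions for public projects. \citet{ST12} and \citet{AK14} establish the optimality of qualified majority for two alternatives. \citet{GGKMS13} and \citet{W26} study when Bayesian and dominant strategy implementation are equivalent. The comparison of voting systems by their welfare in a large random electorate goes back to \citet{W78}.

The proof borrows several ideas. The passage to a Gaussian shift model is that of \citet{LC72}. The expansion of symmetric statistics is classical \citep{DM83}. Lemma \ref{lem:strong} adapts the semigroup argument by which \citet{L94} bounds sensitivity to noise by surface area. The operator in Lemma \ref{lem:J} inverts the hemispherical transform on odd functions; \citet{Gr96} covers this transform and the facts about spherical harmonics that we use. The identities in Lemma \ref{lem:alg} play the role of the range conditions of \citet{J38} in integral geometry. The sampling argument that bounds the number of votes is Maurey's.

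\appendix

\section{Missing proofs}
\label{sec:app}

\subsection{Proof of Theorem \ref{th:main}}

Steps 1 to 3 show that a sequence of rules is determined by its correlations with certain empirical averages. Step 4 passes to a Gaussian limit. Steps 5 and 6 identify this limit, and Step 7 returns to finite economies.

Fix an orthonormal basis of $V$. A subscript $j$ or $l$ on a vector denotes its inner product with the corresponding basis vector. Let $c_0=\int\ip ab_+\,d\sigma(a)>0$, which does not depend on $b\in S$.

\step{Step 1: Menus.} A {\sl menu} is a nonempty compact convex subset $B$ of a translate of $V$. Its support function $h_B(u)=\max_{y\in B}\ip uy$ on $V$ is convex, Lipschitz and positively homogeneous. So it is differentiable in $\sigma$-almost every direction. There the maximizer $y_B(u)$ is unique, depends only on $\hat u$, and satisfies $y_{B,j}=\partial_jh_B$. Put $x_B=y_B-\E y_B$.

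If $q$ is strategy-proof, let $B(u_{-1})$ be the closed convex hull of $\{q(u,u_{-1}):u\in U\}$. For every $u_{-1}$,
\begin{equation}\label{eq:menu}
q(u,u_{-1})=y_{B(u_{-1})}(u)\qquad\text{for $F$-almost every }u.
\end{equation}

\begin{lemma}\label{lem:menu}
The set $\{x_B:\|x_B\|\le1\}$ is relatively compact in $L^2(F;V)$. There is a constant $C$, depending only on $F$, such that every symmetric strategy-proof rule satisfies $\E\|x_{B(u_{-1})}\|\le C/\sqrt n$.
\end{lemma}
\begin{proof}
For $y,y'\in B$ we have $h_B(a)+h_B(-a)\ge|\ip a{y-y'}|$. Hence $\int h_B\,d\sigma\ge c_0\operatorname{diam}B$. The function $\hat u/f(\hat u)$ is bounded and has mean zero, so
\begin{equation}\label{eq:diam}
\|x_B\|\le\operatorname{diam}B\le\frac1{c_0}\,\E\Big\langle\frac{\hat u}{f(\hat u)},x_B(u)\Big\rangle\le C\|x_B\| .
\end{equation}
Take menus $B_k$ with $\|x_{B_k}\|\le1$, translated so that $\E y_{B_k}=0$. They contain $0$ and have diameter at most $C$. By Blaschke's selection theorem, a subsequence converges to a menu $B$. Then $y_{B_k}\to y_B$ wherever all the maximizers are unique, and hence in $L^2$ by bounded convergence.

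For the second claim, average the third term of (\ref{eq:diam}) over $B=B(u_{-1})$. By (\ref{eq:menu}), the average of $x_B$ is $Q-p$, whose norm is at most $1/\sqrt n$.
\end{proof}

\step{Step 2: Tilts of the prior.} Let $\cP$ be the algebra of polynomial functions of $a\in S$. It is generated by $a_1,\dots,a_d$, and $\sum_ja_j^2=1$. The odd part of $e\in\cP$ is $e^o(a)=(e(a)-e(-a))/2$.

\begin{lemma}\label{lem:J}
There is a linear map $J$ from $\cP$ onto the polynomials with $\sigma$-mean zero such that $J1=0$ and, for every menu $B$, every $e\in\cP$ and every $b\in S$,
\begin{align}
\int y_{B,j}\,J(a_le)\,d\sigma&=\int y_{B,l}\,J(a_je)\,d\sigma\qquad\forall~j,l,\label{eq:curl}\\
\sum_j\int y_{B,j}\,J(a_j)\,d\sigma&\ge0,\label{eq:div}\\
\int_{\{a:\ip ab>0\}}Je\,d\sigma&=e^o(b).\label{eq:hemi}
\end{align}
\end{lemma}
\begin{proof}
The space $\cP$ is the direct sum of the spaces of spherical harmonics of degrees $k\ge0$. Let $J$ multiply those of degree $k$ by $\omega_k$, where $\omega_0=0$, $\omega_1=1/c_0$, $\omega_2=1$, and
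\[
(k-1)\,\omega_{k+1}=-(k+d-1)\,\omega_{k-1}\qquad(k\ge2).
\]
This relation also holds for $k=1$. Since $\omega_k\ne0$ for $k\ge1$, the range of $J$ is as stated. The left side of (\ref{eq:div}) is $\omega_1\int h_B\,d\sigma\ge0$.

It suffices to prove (\ref{eq:curl}) when $e$ is a homogeneous harmonic polynomial $Y$ of degree $k$. On $S$ we have $a_lY=Y^++Y^-$, where $Y^\pm$ is harmonic of degree $k\pm1$ and $Y^-=\partial_lY/(2k+d-2)$. For $k=0$, take $Y^-=0$. Put $\psi(u)=Y(u)|u|^{1-d-k}$. On $S$,
\[
\partial_l\psi=\partial_lY-(k+d-1)a_lY=(k-1)Y^--(k+d-1)Y^+ .
\]
Therefore $J(a_lY)=-\omega_{k+1}(k+d-1)^{-1}\partial_l\psi$, with a factor that does not depend on $l$.

Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,\infty)$, and let $\tilde\psi(u)=\psi(u)\chi(|u|)$. Integration by parts gives $\int_V(\partial_jh_B\,\partial_l\tilde\psi-\partial_lh_B\,\partial_j\tilde\psi)\,du=0$. Now pass to polar coordinates. Since $\psi$ is homogeneous of degree $1-d$, the terms containing $\chi'$ carry the factor $\int\chi'(t)\,dt=0$. The remaining terms carry the factor $\int\chi(t)\,dt/t>0$. Hence $\int_S(y_{B,j}\partial_l\psi-y_{B,l}\partial_j\psi)\,d\sigma=0$, which is (\ref{eq:curl}).

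Let $\Lambda(e)$ be the left side of (\ref{eq:hemi}). For the segment $B=[0,b]$, equation (\ref{eq:curl}) reads $b_j\Lambda(a_le)=b_l\Lambda(a_je)$. Thus $\Lambda(\ip{a}{b'}e)=0$ for all $e\in\cP$ and all $b'\in V$ orthogonal to $b$. Modulo sums of such terms, $\ip ab^2$ equals $1$, so every $e\in\cP$ equals $t_0+t_1\ip ab$ for some constants $t_0,t_1$. Evaluating at $\pm b$ gives $t_1=e^o(b)$. Finally, $\Lambda(1)=0$ and $\Lambda(\ip ab)=\omega_1c_0=1$.
\end{proof}

For $e\in\cP$, define
\[
g[e](u)=\frac{(Je)(\hat u)}{f(\hat u)}.
\]
This function is bounded and has mean zero, and $\E[h(\hat u)g[e](u)]=\int h\,Je\,d\sigma$. A square integrable function of $\hat u$ that is orthogonal to every $g[e]$ is therefore constant. By Gram--Schmidt, choose $\beta_1,\beta_2,\ldots\in\cP$ such that the functions $\gamma_j=g[\beta_j]$ are orthonormal and their finite linear combinations are exactly the functions $g[e]$. Together with $1$, they form an orthonormal basis of the square integrable functions of $\hat u$.

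Write $g[e]=\sum_j\theta_j(e)\gamma_j$. The linear map $\theta$ sends $\cP$ onto the finitely supported sequences, and $\theta(1)=0$. By (\ref{eq:hemi}), $\E[g[e](u)\mathbf 1\{\ip ua>0\}]=e^o(a)$. Consequently,
\begin{equation}\label{eq:parseval}
\mathbf 1\{\ip ua>0\}-w(a)=\sum_j\beta_j^o(a)\gamma_j(u),\qquad
s(a)^2=\sum_j\beta^o_j(a)^2,\qquad e^o=\sum_j\theta_j(e)\beta_j^o ,
\end{equation}
where the first series converges in $L^2(F)$. Let $G_n$ be the random sequence with coordinates $n^{-1/2}\sum_i\gamma_j(u_i)$, $j\ge1$. Each $\gamma_j$ is bounded, so every exponential moment of each coordinate is bounded uniformly in $n$.

\step{Step 3: Correlations determine the rule.}

\begin{lemma}\label{lem:strong}
Let $q_n$ and $q_n'$ be symmetric and strategy-proof. If $\E[(q_n-q_n')P(G_n)]\to0$ for every polynomial $P$ in finitely many coordinates, then $\|q_n-q_n'\|\to0$.
\end{lemma}
\begin{proof}
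Let $\Pi$ be the orthogonal projection of $L^2(F)$ on the span of $1,\gamma_1,\dots,\gamma_r$. The functions $x_B$ form a cone. So Lemma \ref{lem:menu} gives numbers $\delta_r\to0$ with $\|x_B-\Pi x_B\|\le\delta_r\|x_B\|$ for all menus $B$.

Let $q$ be symmetric and strategy-proof. For $t>0$, let $P_tq$ be the expected outcome when each type is independently redrawn from $F$ with probability $1-\exp(-t)$. We claim that, for every $u_{-1}$,
\begin{equation}\label{eq:revP}
\operatorname{Var}_{u_1}\big[P_tq(u_1,u_{-1})\big]\le\frac1{nt},
\end{equation}
where the variance of a vector is the sum of the variances of its coordinates. Condition on the set of other agents who are redrawn, and let $k$ be its size. Then $q$ is a symmetric function of $u_1$ and $k$ fresh types, and $|q|\le1$. As in (\ref{eq:bessel}), its conditional mean given $u_1$ has variance at most $1/(k+1)$. Agent 1 keeps her type with probability $\exp(-t)$, and $k$ is binomial. By convexity, the variance in (\ref{eq:revP}) is at most
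\[
\exp(-2t)\,\E\frac1{k+1}\le\frac{\exp(-2t)}{n(1-\exp(-t))}\le\frac1{nt}.
\]

Complete $1,\gamma_1,\gamma_2,\dots$ to an orthonormal basis of $L^2(F)$, and expand $q$ in the product basis of $L^2(F^n)$. For a basis element $\nu$, let $c_\nu$ be its coefficient, $k_\nu$ the number of its nonconstant factors, and $l_\nu$ the number of its factors outside $\{1,\gamma_1,\dots,\gamma_r\}$. Let $E_i$ average over $u_i$, and let $\Pi_i$ apply $\Pi$ to the variable $u_i$. Use symmetry and the Cauchy--Schwarz inequality in $u_1$. Then Lemma \ref{lem:menu} and (\ref{eq:revP}) give
\begin{align*}
\sum_\nu k_\nu\exp(-k_\nu t)|c_\nu|^2&=n\,\E\ip{q-E_1q}{P_tq-E_1P_tq}\le C/\sqrt t,\\
\sum_\nu l_\nu\exp(-k_\nu t)|c_\nu|^2&=n\,\E\ip{q-\Pi_1q}{P_tq-\Pi_1P_tq}\le C\delta_r/\sqrt t.
\end{align*}
Fix an integer $K\ge1$. Integrate the first inequality over $0<t<1/K$, and take $t=1/K$ in the second. The coefficients with $k_\nu>K$ or $l_\nu\ge1$ then have total squared norm at most
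\[
\eta=4C/\sqrt K+3C\delta_r\sqrt K .
\]

By symmetry, the other coefficients of $q_n-q_n'$ have total squared norm at most
\begin{equation}\label{eq:low}
\sum_{k=0}^K\ \sum_{j_1,\dots,j_k\le r}\Big|n^{k/2}\,\E\big[(q_n-q_n')\gamma_{j_1}(u_1)\cdots\gamma_{j_k}(u_k)\big]\Big|^2 .
\end{equation}
Each vector in this sum equals $(1+o(1))\,\E[(q_n-q_n')X_n]$, where
\[
X_n=n^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}\gamma_{j_1}(u_{i_1})\cdots\gamma_{j_k}(u_{i_k}).
\]
By inclusion and exclusion, $X_n$ is a fixed polynomial in the sums $n^{-|I|/2}\sum_i\prod_{h\in I}\gamma_{j_h}(u_i)$, where $\emptyset\ne I\subseteq\{1,\dots,k\}$. These sums are coordinates of $G_n$ if $|I|=1$. They converge to constants, with all moments, if $|I|\ge2$. So $X_n$ differs from a fixed polynomial in $G_n$ by $o(1)$ in $L^2$, and (\ref{eq:low}) tends to zero. Hence $\limsup\|q_n-q_n'\|^2\le4\eta$. Let $r\to\infty$ and then $K\to\infty$.
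\end{proof}

\step{Step 4: The Gaussian limit.} Let $q_n$ be as in part 2 of the theorem. Along a subsequence, which we fix, $(G_n,q_n)$ converges in distribution in $\R^{\mathbb N}\times\Delta$. In the limit, the first component $G$ is a sequence of independent standard normals. Let $\Gamma(G)\in\Delta$ be the conditional mean of the second component given $G$. Then
\begin{equation}\label{eq:limit}
\E[q_nL(G_n)]\to\E[\Gamma(G)L(G)]
\end{equation}
for every continuous function $L$ of finitely many coordinates with at most exponential growth.

We study $\Gamma$ after removing most of the noise from the first $r$ coordinates. Fix $r\ge2$ until Step 7. Let $D_r$ multiply these coordinates by $1/r$ and leave the others unchanged. Define $\Theta:\cP\to\Delta$ by
\[
\Theta(e)=\E\,\Gamma\big(D_rG+\theta(e)\big).
\]
This is well defined, because the law of $D_rG+\theta(e)$ has a density $L_e$ with respect to the law of $G$. The density is positive and smooth and depends on finitely many coordinates. It and its derivatives grow at most exponentially. Write $\Theta'(e;e')$ for the derivative of $\Theta$ at $e$ in the direction $e'$.

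\begin{lemma}\label{lem:theta}
We have $\Theta(e)=\Theta(0)+\sum_{k\ge1}T_k(e,\dots,e)/k!$, where $T_k:\cP^k\to V$ is symmetric and multilinear, and
\begin{equation}\label{eq:bound}
|T_k(e_1,\dots,e_k)|\le\sqrt{k!}\;r^k\prod_i|\theta(e_i)| .
\end{equation}
For all $e,e'\in\cP$ and all $j,l$,
\begin{equation}\label{eq:pde}
\Theta_j'(e;a_le')=\Theta_l'(e;a_je'),\qquad\sum_j\Theta_j'(e;a_j)\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi(e)=D_r^{-1}\theta(e)$. The Gaussian shift formula gives
\[
\Theta(e)=\E\Big[\Gamma(D_rG)\exp\big(\ip{\xi(e)}G-\tfrac12|\xi(e)|^2\big)\Big].
\]
Expand the exponential in Hermite polynomials. Then $T_k(e_1,\dots,e_k)$ is the expectation of $\Gamma(D_rG)$ times the Wick product of the variables $\ip{\xi(e_i)}G$. The second moment of this product is the permanent of the Gram matrix of the $\xi(e_i)$, which is at most $k!\prod_i|\xi(e_i)|^2$. This proves (\ref{eq:bound}).

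Let $L=L_e$, and let $G_n^-$ be $G_n$ without the summand of agent 1. We claim that
\begin{equation}\label{eq:stein}
\sqrt n\,\E\big[q_n\,g[e'](u_1)\,L(G_n^-)\big]\to\Theta'(e;e').
\end{equation}
By Taylor's formula, $L(G_n^-)=L(G_n)-n^{-1/2}\sum_j\gamma_j(u_1)\partial_jL(G_n)$, up to an error that is $O(1/n)$ in $L^1$. By symmetry of $q_n$, the left side of (\ref{eq:stein}) is therefore
\[
\E\Big[q_n\Big(\ip{\theta(e')}{G_n}L(G_n)-\sum_j\partial_jL(G_n)\,\frac1n\sum_ig[e'](u_i)\gamma_j(u_i)\Big)\Big]+o(1).
\]
By the law of large numbers and (\ref{eq:limit}), this tends to
\[
\E\Big[\Gamma(G)\Big(\ip{\theta(e')}GL(G)-\sum_j\theta_j(e')\,\partial_jL(G)\Big)\Big].
\]
The expression in parentheses is the derivative of $L_{e+te'}(G)$ at $t=0$, because changing $t$ translates the underlying law by $t\theta(e')$. This proves (\ref{eq:stein}).

The weight $L(G_n^-)$ is positive and depends only on $u_{-1}$. Condition on $u_{-1}$ in (\ref{eq:stein}) and use (\ref{eq:menu}). Then (\ref{eq:curl}) and (\ref{eq:div}) give (\ref{eq:pde}).
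\end{proof}

\step{Step 5: Additivity across votes.} Scalar linear functionals act on vector-valued polynomials coordinate by coordinate.

\begin{lemma}\label{lem:alg}
For all $e\in\cP$, $\Theta(e)=\Theta(e^o)$. For each $k\ge1$, there is a linear functional $\mu_k$ on $\cP$, vanishing on polynomials of parity $(-1)^k$, such that
\begin{equation}\label{eq:mu}
T_k(z_1,\dots,z_k)=\mu_k(a\,z_1\cdots z_k)\qquad\text{for all odd }z_1,\dots,z_k\in\cP.
\end{equation}
For each $e\in\cP$, there is $C_e$ such that $|\mu_k(e)|\le C_e^k\sqrt{k!}$ for all $k$.
\end{lemma}
\begin{proof}
Fix $k$, write $T=T_k$, and let $T^{(j)}$ be its $j$-th coordinate. Differentiating (\ref{eq:pde}) at $e=0$ gives
\begin{equation}\label{eq:swap0}
T^{(j)}(a_le,e_2,\dots,e_k)=T^{(l)}(a_je,e_2,\dots,e_k).
\end{equation}
Suppose $k\ge2$, and display only two arguments. By (\ref{eq:swap0}) and the symmetry of $T$, the number $T^{(j)}(a_le,a_ie')$ is symmetric in $(j,l)$ and in $(j,i)$. So it is symmetric in $(l,i)$. Using this twice,
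\[
T(a_la_ie,e')=\sum_hT(a_la_ie,a_h^2e')=\sum_hT(a_h^2e,a_la_ie')=T(e,a_la_ie').
\]
Thus an even polynomial factor can be moved from any argument to any other. For even $e$, it follows that $T(e,e')=T(1,ee')=0$, by (\ref{eq:bound}) and $\theta(1)=0$. Hence $\Theta(te)=\Theta(0)+tT_1(e)$ for even $e$ and all real $t$. Since $\Theta$ is bounded, $T_1(e)=0$ too. So every $T_k$ vanishes when one argument is even, and $\Theta(e)=\Theta(e^o)$.

Now let $k\ge1$. For $I=(i_0,\dots,i_k)\in\{1,\dots,d\}^{k+1}$ and even $e$, put
\[
a^I=a_{i_0}\cdots a_{i_k},\qquad M_I(e)=T^{(i_0)}(a_{i_1}e,a_{i_2},\dots,a_{i_k}).
\]
If $z$ is odd and $I'$ results from $I$ by replacing $i_h$ with $l$, then $M_I(a_lz)=M_{I'}(a_{i_h}z)$. For $h=0$ this is (\ref{eq:swap0}). For $h\ge1$, move the even factor to argument $h$, which then equals $a_{i_h}a_lz$ on both sides. Exchanging the indices one at a time, we get $M_L(a^Ie)=M_I(a^Le)$ for all tuples $I,L$ and all $e$ of parity $(-1)^{k+1}$.

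Define $\mu_k(e)=\sum_LM_L(a^Le)$ for $e$ of this parity, and $\mu_k=0$ on the other parity. Since $\sum_L(a^L)^2=1$, every even $e$ satisfies
\[
\mu_k(a^Ie)=\sum_LM_L(a^Ia^Le)=\sum_LM_I\big((a^L)^2e\big)=M_I(e).
\]
Write each odd $z_h$ as $\sum_la_l\,(a_lz_h)$, and move the even factors $a_lz_h$ to the first argument. This gives
\[
T^{(j)}(z_1,\dots,z_k)=\sum_{l_1,\dots,l_k}M_{(j,l_1,\dots,l_k)}(a_{l_1}\cdots a_{l_k}z_1\cdots z_k)=\mu_k(a_jz_1\cdots z_k),
\]
which is (\ref{eq:mu}).

For the bound, we may assume that $e$ has parity $(-1)^{k+1}$. Multiply $e$ by $(\sum_ja_j^2)^{\lceil k/2\rceil}=1$ and use (\ref{eq:mu}). This writes $\mu_k(e)$ as a sum of $d^{\lceil k/2\rceil}$ coordinates of values of $T_k$. In each of them, one argument is $e$ (for even $k$) or some $a_je$ (for odd $k$), and the others are coordinate functions. Now apply (\ref{eq:bound}).
\end{proof}

\step{Step 6: The weights are probabilities.} So far the $\mu_k$ are only linear functionals on polynomials. We now use the inequality in (\ref{eq:pde}), together with the fact that $\Theta(e)$ is a lottery however large $e$ is.

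\begin{lemma}\label{lem:pos}
There are probability measures $\rho_N$ on $\Omega$ such that, for every $e\in\cP$,
\[
\Theta(e)=\lim_{N\to\infty}\int_\Omega v\big(a,\tau;e^o(a)\big)\,d\rho_N(a,\tau).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:alg}, it suffices to consider odd polynomials $z$.

\medskip\noindent{\sl Smoothing.} On the orthogonal group of $V$, with Haar measure $dR$, let $\kappa_N$ be the probability density proportional to $(d+\operatorname{tr}R)^N$. It concentrates at the identity, so $\epsilon_N=\int\|R-\mathrm{Id}\|_{\mathrm{op}}\,\kappa_N(R)\,dR\to0$. Let $\bar y$ be the uniform lottery, and define
\[
\Theta^N(z)=\bar y+\int R\big(\Theta(z\circ R)-\bar y\big)\,\kappa_N(R)\,dR .
\]
The polynomials $z\circ R$ lie in a finite-dimensional space, on which $\Theta$ is continuous. So $\Theta^N(z)\to\Theta(z)$. Also, $\Theta^N(z)$ lies in the compact set
\[
\Delta_N=\Big\{y\in\R^m:\sum_\alpha y^\alpha=1,\ y^\alpha\ge-\epsilon_N\ \ \forall~\alpha\Big\}.
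\]

Let $\mathcal A_Ne=\int(e\circ R)\,\kappa_N(R)\,dR$. This operator preserves each space of spherical harmonics, and it annihilates all but finitely many of them. Indeed, these spaces are pairwise inequivalent irreducible representations, while $\kappa_N$ is a combination of matrix coefficients of finitely many irreducible representations. So Schur orthogonality applies. It follows that
\[
\mu_k(\mathcal A_Ne)=\int b_k\,e\,d\sigma,\qquad\text{where }b_k=\sum_Y\mu_k(\mathcal A_NY)\,Y
\]
and $Y$ runs over a finite orthonormal set of harmonics that does not depend on $k$. By Lemma \ref{lem:alg}, $b_k$ has parity $(-1)^{k+1}$ and $\sup|b_k|\le C_N^k\sqrt{k!}$ for some $C_N$. Hence
\[
H(a,t)=\sum_{k\ge1}b_k(a)\frac{t^k}{k!}
\]
and its derivative $\partial_tH$ are continuous on $S\times\R$, and $H(-a,-t)=-H(a,t)$.

By (\ref{eq:mu}), $R\,T_k(z\circ R,\dots,z\circ R)=\mu_k\big((az^k)\circ R\big)$. The inequality in (\ref{eq:pde}) at $z\circ R$ reads $\sum_{k\ge1}\mu_k(z^{k-1}\circ R)/(k-1)!\ge0$. By (\ref{eq:bound}), this series and the series for $\Theta(z\circ R)$ converge uniformly in $R$. Integrate both against $\kappa_N$. With $S_+$ a fixed open hemisphere, we obtain
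\begin{align}
\Theta^N(z)=\Theta^N(0)+2\int_{S_+}a\,H(a,z(a))\,d\sigma(a)&\in\Delta_N,\label{eq:range}\\
\int_{S_+}\partial_tH(a,z(a))\,d\sigma(a)&\ge0 .\label{eq:mono}
\end{align}
By the theorems of Lusin and Stone--Weierstrass, every bounded Borel function on $S_+$ is almost everywhere the limit of uniformly bounded odd polynomials. We use the formula in (\ref{eq:range}) to define $\Theta^N(z)$ for such functions. Then (\ref{eq:range}) and (\ref{eq:mono}) hold for {\sl every} bounded Borel $z:S_+\to\R$.

\medskip\noindent{\sl Positivity.} Fix $j$ and $K>0$. In (\ref{eq:range}), first let $z(a)$ be the smallest maximizer of $a_jH(a,\cdot)$ on $[-K,K]$, and then the smallest minimizer. Subtracting, we see that
\[
\int_{S_+}|a_j|\Big(\max_{|t|\le K}H(a,t)-\min_{|t|\le K}H(a,t)\Big)\,d\sigma(a)
\]
is bounded uniformly in $K$. Since $\sum_j|a_j|\ge1$, the oscillation of $H(a,\cdot)$ over $\R$ is integrable. In particular, for almost every $a$ the function $H(a,\cdot)$ is bounded, and so $\inf_t\partial_tH(a,t)\le0$.

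In (\ref{eq:mono}), let $z(a)$ be the smallest minimizer of $\partial_tH(a,\cdot)$ on $[-K,K]$, and let $K\to\infty$. Monotone convergence gives $\int_{S_+}\inf_t\partial_tH(a,t)\,d\sigma\ge0$. The integrand is nonpositive, so it vanishes almost everywhere. Thus $H(a,\cdot)$ is nondecreasing for almost every $a$, and
\[
d\tilde\rho(a,\tau)=2\,\ell(a)\,\partial_tH(a,\tau)\,d\tau\,d\sigma(a)
\]
is a finite nonnegative measure on $S_+\times\R$. Since $a=\ell(a)(y(a)-y(-a))$, we can rewrite (\ref{eq:range}) as
\begin{equation}\label{eq:rep}
\Theta^N(z)=c+\int v\big(a,\tau;z(a)\big)\,d\tilde\rho(a,\tau)\in\Delta_N,
\end{equation}
where $c\in\R^m$ does not depend on $z$.

\medskip\noindent{\sl Total weight.} Fix an alternative $\alpha$. Let $z(a)=K$ where $a^\alpha<0$ and $z(a)=-K$ elsewhere. As $K\to\infty$, the integrand in (\ref{eq:rep}) tends to $y(a)$ in the first case and to $y(-a)$ in the second. In both cases the limit gives probability zero to $\alpha$. Hence $c^\alpha\ge-\epsilon_N$.

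The degenerate lottery on $\alpha$ equals $y(a)$ for some $a\in S$. Add mass $c^\alpha+\epsilon_N$ to $\tilde\rho$ at the point $(a,-\infty)$, and do so for every $\alpha$. The resulting measure represents $\Theta^N(z)+\epsilon_N(1,\dots,1)$, so its total mass is $1+m\epsilon_N$. Dividing by this number gives $\rho_N$.
\end{proof}

\step{Step 7: Back to finite economies.} We first restore the noise. Let $G'$ be an independent copy of $G$, and consider the random polynomial
\[
\zeta=\sqrt{1-r^{-2}}\,\sum_{j\le r}G_j'\beta_j .
\]
Then $D_rG+\theta(\zeta)$ has the law of $G$, so $\E\,\Gamma(G+\theta(e))=\E\,\Theta(e+\zeta)$. The variable $\zeta^o(a)$ is a centered normal with variance $s_r(a)^2=(1-r^{-2})\sum_{j\le r}\beta^o_j(a)^2$. By (\ref{eq:parseval}) and Dini's theorem, $s_r\to s$ uniformly on $S$. In particular, $s_r>0$ for large $r$.

For such $r$, apply Lemma \ref{lem:pos} at $e+\zeta$ and take expectations. If $\rho^{(r)}$ is a weak limit point of the measures $\rho_N$, then for all $e\in\cP$,
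\begin{equation}\label{eq:final}
\E\,\Gamma(G+\theta(e))=\int_\Omega\Big[\Phi\Big(\frac{e^o(a)-\tau}{s_r(a)}\Big)y(a)+\Phi\Big(\frac{\tau-e^o(a)}{s_r(a)}\Big)y(-a)\Big]d\rho^{(r)},
\end{equation}
because the integrand is continuous on $\Omega$. The left side does not depend on $r$, and the integrand converges uniformly as $r\to\infty$. So (\ref{eq:final}) also holds with $s$ in place of $s_r$ and a weak limit point $\rho$ in place of $\rho^{(r)}$.

Let $Z(a)=\sum_j\beta_j^o(a)G_j$, a centered normal with variance $s(a)^2$. The map $(a,\tau)\mapsto v(a,\tau;Z(a))$ is continuous into $L^2$. Let $\widehat\Gamma(G)$ be its integral with respect to $\rho$. By (\ref{eq:parseval}), replacing $G$ with $G+\theta(e)$ adds $e^o(a)$ to $Z(a)$. Hence $\E\,\widehat\Gamma(G+\theta(e))=\E\,\Gamma(G+\theta(e))$ for all $e$. By the Gaussian shift formula,
\[
\E\big[(\Gamma(G)-\widehat\Gamma(G))\exp\ip{\theta}{G}\big]=0
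\]
for every finitely supported $\theta$. Differentiating at $\theta=0$ shows that $\Gamma-\widehat\Gamma$ is orthogonal to all polynomials in $G$.

By (\ref{eq:parseval}) and the central limit theorem, $(G_n,Z_n(a))$ converges in distribution to $(G,Z(a))$ for each $a$. Since $Z(a)$ has no atoms, $\E[q_n^\rho P(G_n)]\to\E[\widehat\Gamma(G)P(G)]$ for every polynomial $P$. Together with (\ref{eq:limit}), this gives $\E[(q_n-q_n^\rho)P(G_n)]\to0$. Both rules are symmetric and strategy-proof, so $\|q_n-q_n^\rho\|\to0$ by Lemma \ref{lem:strong}. This proves part 2.

If part 1 failed for some $\epsilon$, there would be counterexamples $q_n$ for infinitely many $n$. By part 2, one of them is within $\epsilon/2$ of some $q_n^\rho$. Draw $k=\lceil4/\epsilon^2\rceil$ points independently from $\rho$, and let $\hat q$ be the average of the corresponding qualified majority rules. The expectation of $\|\hat q-q_n^\rho\|^2$ over the draw is at most $1/k\le\epsilon^2/4$. So some draw satisfies $\|q_n-\hat q\|\le\epsilon$, a contradiction.\hfill$\blacksquare$

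\subsection{Proof of Theorem \ref{th:red}}

\begin{proof}
The reduced form of $q_n^{a,\tau}$ is bounded in norm and converges to $(p^{a,\tau},x^{a,\tau})$. By dominated convergence, the reduced form of $q_n^\rho$ converges to $\int(p^{a,\tau},x^{a,\tau})\,d\rho$. This proves $(2)\Rightarrow(1)$. Combined with part 2 of Theorem \ref{th:main} and inequality (\ref{eq:bessel}), it also proves $(1)\Rightarrow(2)$ and the final assertion.

The map $(a,\tau)\mapsto(p^{a,\tau},x^{a,\tau})$ is continuous from the compact space $\Omega$ to the Hilbert space $\R^m\times L^2(F;V)$. So the pairs in (2) form the closed convex hull of its range. The separation theorem gives $(2)\Leftrightarrow(3)$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:welfare}}

\begin{proof}
Averaging a rule over permutations of the agents preserves strategy-proofness and welfare. So we may restrict attention to symmetric rules, whose welfare is
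\[
n\ip{\E u}{p}+\sqrt n\,\E\ip ux\le nM+\sqrt n\,\E\ip ux .
\]
Choose such rules $q_n$ with welfare at least $W_n-1\ge nM-1$. Since $\E\ip u{x_n}$ is bounded, $\ip{\E u}{p_n}\to M$. Pass to a subsequence along which $(W_n-nM)/\sqrt n$ tends to its upper limit and, by Theorem \ref{th:red}, $(p_n,x_n)\to(p,x)=\int(p^{a,\tau},x^{a,\tau})\,d\rho$. The upper limit is at most $\E\ip ux$, and $p$ is supported on $A^*$.

If $\tau$ is finite, $p^{a,\tau}$ gives positive probability to every $\alpha$ with $a^\alpha\ne0$. If $\tau$ is infinite, $x^{a,\tau}=0$. So $\rho$-almost every $(a,\tau)$ has $x^{a,\tau}=0$ or $a\in S^*$. If $|A^*|=1$, then $S^*$ is empty and the first claim follows. For $a\in S^*$ we have $\E\ip ua=0$, and therefore
\[
\E\ip u{x^{a,\tau}}=\phi\Big(\frac\tau{s(a)}\Big)\,\frac{\E\,\ip u{y(a)-y(-a)}_+}{s(a)} .
\]
This is largest at $\tau=0$, which gives the upper bound in (\ref{eq:welfare}). The rule $q_n^{a,0}$ has $\ip{\E u}{p}=M$, so it attains the bound when $a$ is a maximizer.

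If $u-\E u$ is symmetrically distributed, then $s(a)=1/2$ on $S^*$. The function $\delta\mapsto\E\ip u\delta_+$ is convex, and $y(a)-y(-a)$ is a convex combination of differences of degenerate lotteries on $A^*$. So the maximum is attained at a pair of alternatives $\alpha,\beta\in A^*$, where $2\,\E(u^\alpha-u^\beta)_+=\E|u^\alpha-u^\beta|$.
\end{proof}

\end{document}
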